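# Optimal Topologies for Coarsely Quantized Compressed Sensing over Erasure Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a sparse vector at the fusion center of a sensor network whose links are independent Bernoulli erasure channels. For unquantized measurements, extra hops only lose data, and the star is the best topology. We show that this fails for sensors with $L$-level quantizers, such as one-bit sensors, because a sensor can place its thresholds using the symbols it is forwarding. Suppose that each link works with probability $p$ and each sensor is heard by at most $\Delta$ nodes. If $\Delta p<1$, the least number of sensors that recovers an $s$-sparse vector of length $N$ to accuracy $\eta$, with failure probability $\epsilon$, is of order
$$\Big(s\ln\frac{eN}{s}+\ln\frac1\epsilon\Big)\eta^{-\alpha},\qquad \alpha=\min\Big\{1,\frac{\ln(1/\Delta p)}{\ln L}\Big\}.$$
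The minimum is over all acyclic topologies and all adaptive sensing rules that do not use the sparsity basis. The dependence on $\eta$ becomes $\ln^3(1/\eta)$ at $\Delta p=1$ and $\ln(1/\eta)$ for $\Delta p>1$. We also determine, up to constants, the number of branches needed by every serial-star network. In particular, a tree of one-bit sensors can improve on the error rate of the star if and only if $p>1/2$.

## I. Introduction

In data acquisition based on compressed sensing (CS), each sensor measures one linear projection of a sparse signal and sends it toward a fusion center. Joseph and Varshney [1] asked how many sensors are needed, and how they should be arranged, when the links erase data. They analyzed the star, a two-hop tree, and the serial-star, which consists of $R$ chains of $K$ sensors. For real-valued measurements the star is the best arrangement, since every further hop is a further chance to lose a measurement.

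Coarse quantization, which [1] leaves for future work, gives a hop a second effect. A sensor in the middle of a chain knows the symbols of the sensors behind it, so it can ask a sharper question. Long chains are accurate, but they rarely survive. We use the following model to weigh the two effects.

**Definition 1** (Erasure network). A *network* is an acyclic directed graph on $m$ sensors and a fusion center. The fusion center has no outgoing link, and each sensor has at most $\Delta$ outgoing links. We call $\Delta$ the *fan-out*. Each link is independently *open* with probability $p\in(0,1)$, and otherwise erases its message.

The topologies of [1] are trees, for which $\Delta=1$.

**Definition 2** (Sensing scheme). Fix $L\ge2$. All nodes share a random seed that is independent of the signal and the links. The sensors act in a topological order. From the seed and the messages on its open incoming links, sensor $v$ chooses a row $\boldsymbol a_v\in\mathbb R^N$ and thresholds $\tau_{v,1}\le\dots\le\tau_{v,L-1}$. It observes the symbol
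$$Q_v=\big|\{j:\langle\boldsymbol a_v,\boldsymbol x\rangle+w_v\ge\tau_{v,j}\}\big|,$$
where $|w_v|\le\sigma$ is arbitrary bounded noise. Its outgoing message consists of its label, $Q_v$, and the messages it received.

Thus the fusion center sees the symbols $Q_{\mathcal T}$, where $\mathcal T$ is the set of sensors joined to it by an open path. The signal is $\boldsymbol x=\boldsymbol\Psi\boldsymbol z$, where $\boldsymbol z$ is sparse and $\boldsymbol\Psi$ is orthogonal. As with the random projections of [1], sensing is universal: only the fusion center knows $\boldsymbol\Psi$.

**Definition 3** (Accuracy). A scheme, with its estimate $\hat{\boldsymbol x}$, is *$(\eta,\epsilon)$-accurate* if, when $\sigma=0$, we have $\mathbb P\{\|\hat{\boldsymbol x}-\boldsymbol x\|\le\eta\}\ge1-\epsilon$ for every $\boldsymbol\Psi$ and every $s$-sparse $\boldsymbol z$ with $\|\boldsymbol z\|\le1$.

Our question is the following: *Can lossy hops reduce the number of coarsely quantized sensors needed for a given accuracy, and what does the best topology achieve?*

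### A. Related literature

One-bit CS was introduced in [2]. With thresholds fixed in advance, the error cannot decay faster than $s/m$, and this rate is attained up to logarithmic factors [3], [4]. Sigma-Delta quantization gives faster polynomial decay by passing a state from each measurement to the next [5]. The closest earlier result is that of Baraniuk *et al.* [6]. When each threshold may depend on all earlier bits, they obtain error $\exp(-\Omega(m/(s\ln(N/s))))$. These adaptive schemes assume that past information reaches the quantizer reliably. Exponential decay without adaptivity is possible with periodic quantizers [7], which have many thresholds and fall outside Definition 2.

Adaptive one-bit thresholds have also been studied for estimating a scalar in random noise [8], [9], and link failures in trees have been studied for hypothesis testing [10]. We know of no earlier analysis of the accuracy that adaptive quantization can attain when the adaptation must pass through erasure links.

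Our proofs borrow several ideas. Discarding saturated measurements, and using the restricted isometry property (RIP) of all large row submatrices, follows [11]. The scale $m^{1/3}$ at criticality is known for the diameter of percolation clusters in bounded-degree graphs [12] and for paths in the critical random digraph [13]. We need it for longest paths in arbitrary acyclic graphs with unrestricted in-degree, and we prove that version. Our supercritical network has the dyadic layout of a skip list [14].

### B. Our contributions

- *General topology:* Section II gives a necessary condition for every network, in terms of a weighted count of its paths. The condition holds even if the rows are chosen adaptively. We also give a sufficient condition that uses fixed Gaussian rows and $\ell_1$ decoding, and tolerates noise and model mismatch.
- *Star, tree and serial-star topologies:* Section III determines the required number of branches of a serial-star for every $K$. Chains help exactly when $pL>1$. The two-hop tree does not improve on the order of the star.
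- *Optimal topology:* Section IV contains our main result, the optimum over all networks of fan-out $\Delta$. It has transitions at $\Delta p=1/L$ and $\Delta p=1$.

**Notation:** We write
$$\beta=s\ln\frac{eN}{s}+\ln\frac1\epsilon,\qquad \lambda=\Delta p .$$
The number of links of a directed path $P$ is $|P|$, and $H$ denotes Shannon entropy in nats. The $\ell_1$ distance from $\boldsymbol z$ to the $s$-sparse vectors, divided by $\sqrt s$, is $e_s(\boldsymbol z)$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $p,\Delta,L$ and may change from line to line. Throughout, $2\le s\le N$, $0<\epsilon\le1/4$ and $0<\eta\le\eta_0$, where $\eta_0\le 1/4$ is a small constant depending only on $L$.

## II. General Topology

For a given network, define
$$\Phi(\eta)=\sum_{P}p^{|P|}\sum_{j=0}^{|P|-1}\min\{1,\eta L^j\},\tag{1}$$
where $P$ ranges over all directed paths from a sensor to the fusion center. Up to a constant, $\Phi(\eta)$ bounds the expected number of received symbols that are sensitive to a change of size $\eta$ in the signal.

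**Theorem 1.** *If a network admits an $(\eta,\epsilon)$-accurate scheme, then $\Phi(\eta)\ge c\beta$.*

*Proof:* See Appendix A. ∎

For the sufficient condition, consider a network made of $R$ copies of a smaller network, called a *module*. The copies share only the fusion center. Let $h$ be the number of links on the longest open path to the fusion center within one module, with $h=0$ if there is none. Define
$$\Lambda(\eta)=\mathbb E\big[\min\{1,\eta L^h\}\,\mathbf 1\{h\ge1\}\big].$$

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. If $R\Lambda(\eta)\ge C_0\beta$, there is a scheme such that, for every $\boldsymbol\Psi$ and every $\|\boldsymbol z\|\le1$, with probability at least $1-\epsilon$,*
$$\|\hat{\boldsymbol x}-\boldsymbol x\|\le\eta+C_0\big(\sigma+e_s(\boldsymbol z)\big)\tag{2}$$
*for all noise bounded by the known level $\sigma$. If $R\,\mathbb P\{L^h\ge C_0/\eta\}\ge C_0\beta$, then for every $\boldsymbol\Psi$, with probability at least $1-\epsilon$, (2) holds for all $\|\boldsymbol z\|\le 1$ simultaneously.*

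*Proof:* See Appendix B. ∎

### A. Nature of the scheme

All sensors of a module use the same Gaussian row, whereas in [1] all rows are independent. Each sensor takes the shortest interval it has received for this projection and divides it into $L$ parts. The fusion center discards the projections that are poorly localized and applies basis pursuit to the others.

### B. Known sparsity basis

Suppose that the sensors know $\boldsymbol\Psi$. Restricting the signal to $s$ fixed basis vectors gives a scheme for $N=s$, where the basis plays no role. Theorem 1 then gives $\Phi(\eta)\ge c(s+\ln(1/\epsilon))$. Hence knowledge of the basis changes none of the rates in $\eta$ found below.

## III. Star, Tree and Serial-Star Topologies

In the serial-star, a module is one branch, and Theorems 1 and 2 match.

**Theorem 3.** *Let $K'=\min\{K,\lceil\log_L(1/\eta)\rceil\}$. The least $R$ for which the serial-star with $R$ branches of $K$ sensors admits an $(\eta,\epsilon)$-accurate scheme satisfies*
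$$R\asymp\frac{\beta}{\sum_{k=1}^Kp^k\min\{1,\eta L^k\}}\asymp\frac\beta\eta\times\begin{cases}1,&pL<1,\\ 1/K',&pL=1,\\ (pL)^{-K'},&pL>1.\end{cases}$$

*Proof:* See Appendix C. ∎

The threshold has a simple explanation. A run of $k$ open links has probability $p^k$ and acts as a quantizer with $L^k$ levels. When $pL>1$, the rare long runs supply most of the levels.

### A. Special cases

- *Star:* Taking $K=1$ gives $m\asymp\beta/\eta$.
- *Best branch length:* If $pL\le1$, no choice of $K$ improves the order of $m=RK$. If $pL>1$, the minimum over $K$ is
$$m\asymp\beta\,\eta^{-\ln(1/p)/\ln L}\,\ln(1/\eta),\tag{3}$$
and it is attained at $K=\lceil\log_L(1/\eta)\rceil$.
- *Two-hop tree:* Consider $R$ relays with $K$ sensors each, and link probabilities $p,q\in(0,1)$ on the two hops. Regard a relay as a sensor whose symbol is ignored. Both kinds of link can be simulated by links of probability $\max\{p,q\}$, with the seed used to discard messages. Then $\Phi(\eta)\le2RK(1+L)\eta$, so $RK\ge c\beta/\eta$, where $c$ also depends on $q$.

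## IV. Optimal Topology

Let $m^\star$ be the least number of sensors in a network of fan-out $\Delta$ that admits an $(\eta,\epsilon)$-accurate scheme. Our main result is the following.

**Theorem 4.** *With $\lambda=\Delta p$:*

1. *If $\lambda\le1/L$, then $m^\star\asymp\beta/\eta$.*
2. *If $1/L<\lambda<1$, then $m^\star\asymp\beta\,\eta^{-\ln(1/\lambda)/\ln L}$.*
3. *If $\lambda=1$, then $c\ln^3(1/\eta)\le m^\star\le C\beta\ln^3(1/\eta)$.*
4. *If $\lambda>1$, then $cs\ln(1/\eta)\le m^\star\le C\beta\ln(1/\eta)$.*

*The upper bounds are attained by schemes that satisfy (2). In cases 2–4, they satisfy it for all signals simultaneously.*

*Proof:* See Appendix E. ∎

The theorem relies on the following result about the cost of a long open path.

**Proposition 1.** *(i) For each $D\ge1$, there is a module of fan-out $\Delta$ with $\mathbb P\{h\ge D\}\ge c$. Its number of sensors is at most $C\lambda^{-D}$ if $\lambda<1$, at most $CD^3$ if $\lambda=1$, and at most $CD$ if $\lambda>1$.*

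*(ii) If $\lambda=1$, a network with $m$ sensors contains an open path of $3k$ links with probability at most $Cm/k^3$, for every $k\ge1$.*

*Proof:* See Appendix D. ∎

### A. Dependence on parameters

For $\lambda<1$, the best error is of order $(\beta/m)^{1/\alpha}$, where $\alpha=\min\{1,\ln(1/\lambda)/\ln L\}$. With one-bit sensors and $p=0.9$, the star has error of order $\beta/m$, while the best tree has exponent $1/\alpha\approx6.58$. In the bounds of [1], $p$ multiplies the number of sensors by a factor. Here it determines the exponent.

Comparing (3) with case 2 shows that the serial-star has the best exponent among trees, but uses a factor of order $\ln(1/\eta)$ more sensors than the best tree. The saving comes from letting branches merge as they approach the fusion center.

For $\lambda\ge1$, our bounds match in $\eta$ for fixed $s,N,\epsilon$. We do not determine the exact dependence on these three parameters in that range.

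### B. Comparison with existing work

The rate $1/m$ of nonadaptive quantization [3], [4] and the exponential rate of fully adaptive quantization [6] are the two ends of Theorem 4. Case 1 shows that the nonadaptive barrier applies to every adaptive scheme once $\Delta pL\le1$. Case 4 attains the order of measurements in [6] without reliable access to earlier bits. For example, two listeners per sensor suffice whenever $p>1/2$. Every polynomial rate faster than $1/m$ occurs in case 2. At $\Delta p=1$, the best error for fixed $s,N,\epsilon$ is $\exp(-\Theta(m^{1/3}))$.

## V. Conclusion

For coarsely quantized sensors, the star is order-optimal exactly when $\Delta pL\le1$. Above this threshold, networks that lose most of their symbols can be far more accurate than the star, and above $\Delta p=1$ the error decays exponentially. Our constructions assume that links can be placed freely and that sensors can share a row. Geometric constraints on the links, and the sharp dependence on the sparsity when $\Delta p\ge1$, remain open.

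## Appendix A: Proof of Theorem 1

### A. Toolbox

Let $\sigma=0$, and let $\omega$ denote the seed together with the states of all links. We may assume that $\|\boldsymbol a_v\|=1$: thresholds can be rescaled, and a zero row can be replaced by a unit row whose symbol is ignored.

Fix $\omega$. A sensor $u\neq v$ is *upstream* of $v$ if an open path leads from $u$ to $v$. The row and thresholds of $v$ are functions of the upstream symbols. Let $M_v$ be the number of open paths ending at $v$, including the path with no links. Let $W_v$ be the sum of $L^{|P|}$ over these paths. Then
$$M_v=1+\sum_{u\to v}M_u,\qquad W_v=1+L\sum_{u\to v}W_u,\tag{4}$$
where, in this appendix, such sums run over open links.

The signals that produce given upstream symbols form an intersection of half-spaces, which we call an *input cell* of $v$. Fixing $Q_v$ as well gives an *output cell*. The input partition of $v$ is the common refinement of the output partitions of the sensors $u\to v$.

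**Lemma 1.** *The output cells of $v$ divide any line into at most $1+(L-1)W_v$ intervals.*

*Proof:* Let $1+\ell_v$ be the number of intervals. The input cells give at most $1+\sum_{u\to v}\ell_u$ intervals, and $v$ divides each into at most $L$. Thus $\ell_v\le L-1+L\sum_{u\to v}\ell_u$. The claim follows from (4) by induction. ∎

The next lemma is an analogue in $\mathbb R^N$ with no loss in the dimension.

**Lemma 2.** *Fix $\omega$, and apply a scheme to $\boldsymbol X\sim\mathcal N(\boldsymbol0,\boldsymbol I_N)$. Let $\mu_v=\min_j|\langle\boldsymbol a_v,\boldsymbol X\rangle-\tau_{v,j}|$. Then $\mathbb P\{\mu_v\le t\}\le CtW_v$ for all $t>0$.*

*Proof:* Let $\varphi$ be the Gaussian density. The *area* of a piecewise flat hypersurface means the surface integral of $\varphi$ over it. We ignore cells with empty interior. Let $S_v^-$ and $S_v$ be the areas of the unions of the boundaries of the input and output cells of $v$, respectively. Then $S_v^-\le\sum_{u\to v}S_u$.

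On an input cell $\mathcal C$, sensor $v$ uses a fixed row $\boldsymbol a_{\mathcal C}$. Let $f_{\mathcal C}(\tau)$ be the area of the section of the interior of $\mathcal C$ by the hyperplane $\langle\boldsymbol a_{\mathcal C},\boldsymbol x\rangle=\tau$. Apply the divergence theorem to the field $\varphi\,\boldsymbol a_{\mathcal C}$ on each of the two parts of $\mathcal C$. Adding the resulting bounds gives
$$2f_{\mathcal C}(\tau)\le\operatorname{area}(\partial\mathcal C)+\int_{\mathcal C}|\langle\boldsymbol a_{\mathcal C},\boldsymbol x\rangle|\,\varphi(\boldsymbol x)\,d\boldsymbol x .$$
Almost every boundary point lies on the boundary of at most two cells. There are at most $L^{M_v-1}$ input cells, so the Gaussian maximal inequality gives
$$\mathbb E\max_{\mathcal C}|\langle\boldsymbol a_{\mathcal C},\boldsymbol X\rangle|\le\sqrt{2M_v\ln L}.$$
With $\kappa=\sqrt{(\ln L)/2}$, summing over the cells yields
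$$\sum_{\mathcal C}\sup_\tau f_{\mathcal C}(\tau)\le G_v:=S_v^-+\kappa M_v .\tag{5}$$

Sensor $v$ adds at most $L-1$ sections to each cell. Hence $S_v\le S_v^-+(L-1)G_v\le LG_v$, and
$$G_v\le L\sum_{u\to v}G_u+\kappa M_v.$$
We claim that $G_v\le\kappa(2W_v-M_v)$. Indeed, by induction, (4) and $L\ge2$,
$$G_v/\kappa\le2(W_v-1)-L(M_v-1)+M_v\le2W_v-M_v .$$
Finally, integrate each $f_{\mathcal C}$ over intervals of length $2t$ around the thresholds used on $\mathcal C$. By (5), $\mathbb P\{\mu_v\le t\}\le2t(L-1)G_v\le4\kappa(L-1)tW_v$. ∎

**Lemma 3.** *Let $\boldsymbol X,\boldsymbol Z$ be independent standard Gaussian vectors, independent of $\omega$, and let $\boldsymbol Y=\boldsymbol X+t\boldsymbol Z$. If a scheme is applied to $\boldsymbol X$, then $H(Q_{\mathcal T}\mid\boldsymbol Y,\omega)\le C\Phi(t)$.*

*Proof:* Fix $\omega$. Every sensor upstream of a member of $\mathcal T$ is in $\mathcal T$. By the chain rule, it suffices to bound the entropy of each $Q_v$, $v\in\mathcal T$, given $\boldsymbol Y$ and the upstream symbols. These data determine $\boldsymbol a_v$, the thresholds, and
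$$g=t^{-1}\min_j|\langle\boldsymbol a_v,\boldsymbol Y\rangle-\tau_{v,j}|.$$

We predict $Q_v$ as follows. Give probability $1-e^{-g}/2$ to the symbol obtained by quantizing $\langle\boldsymbol a_v,\boldsymbol Y\rangle$, and divide the rest equally among the other symbols. The conditional entropy is at most the expected logarithmic loss of this prediction.

Put $\Gamma=\langle\boldsymbol a_v,\boldsymbol Z\rangle$. Since $\boldsymbol a_v$ is a unit vector determined by $\boldsymbol X$, the variable $\Gamma$ is standard normal and independent of $\boldsymbol X$. If the favored symbol is correct, the loss is at most $e^{-g}\le e^{|\Gamma|-\mu_v/t}$. Otherwise, a threshold lies between the two projections. In that case both $g$ and $\mu_v/t$ are at most $|\Gamma|$, and the loss is at most $|\Gamma|+\ln(2L)$. In both cases the loss is at most
$$(|\Gamma|+\ln(2L))\,e^{|\Gamma|}\,e^{-\mu_v/t}.$$
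By Lemma 2, its expectation is at most
$$C\int_0^\infty e^{-y}\,\mathbb P\{\mu_v\le ty\}\,dy\le C\min\{1,tW_v\}.$$

Now $\min\{1,tW_v\}\le\sum_{P'}\min\{1,tL^{|P'|}\}$, where $P'$ runs over the open paths ending at $v$. Continue each $P'$ along one fixed open path from $v$ to the fusion center. By acyclicity, this gives an open path $P$ with $|P'|<|P|$. The pair $(P,|P'|)$ determines $(v,P')$. Summing over $v\in\mathcal T$ and averaging over $\omega$ gives the claim, by (1). ∎

### B. Proof of Theorem 1

*Step 1: the term $\ln(1/\epsilon)$.* Take $\boldsymbol\Psi=\boldsymbol I$ and $\theta$ uniform on $[-1,0]$. Compare the signals $\theta\boldsymbol e_1$ and $(\theta+3\eta)\boldsymbol e_1$ under the same $\omega$. Among the sensors that have a link to the fusion center, let $J$ be the number whose messages differ for the two signals. By Lemma 1, the message of $v$ differs with probability at most $\min\{1,3L\eta W_v\}$, given $\omega$. Therefore
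$$p\,\mathbb EJ\le3L\sum_Pp^{|P|}\min\{1,\eta L^{|P|-1}\}\le3L\Phi(\eta).$$

The messages do not depend on the states of the links into the fusion center. Hence, with conditional probability $(1-p)^J$, all the differing messages are erased. The estimate is then the same for both signals, and it fails for at least one of them. By Jensen's inequality, $2\epsilon\ge(1-p)^{\mathbb EJ}$. Since $\epsilon\le1/4$,
$$\Phi(\eta)\ge c\ln(1/\epsilon).\tag{6}$$

*Step 2: the term $s\ln(eN/s)$.* By the standard Gilbert–Varshamov packing, there is a set $\mathcal Z$ of $(s-1)$-sparse unit vectors orthogonal to $\boldsymbol e_1$, at pairwise distance at least $1/2$, with $\ln|\mathcal Z|\ge cs\ln(eN/s)$.

Let $t\le1$, and let $(\boldsymbol X,\boldsymbol Y)$ be as in Lemma 3. Put $r_1=\|\boldsymbol Y\|$ and $r_2=\langle\boldsymbol X,\boldsymbol Y\rangle/r_1$, and let $r_3$ be the distance from $\boldsymbol X$ to the span of $\boldsymbol Y$. Then $r_3^2\sim\frac{t^2}{1+t^2}\chi^2_{N-1}$. Take $\boldsymbol r=(r_1,r_2,r_3)$, a Haar orthogonal matrix $\boldsymbol\Psi$, a uniform $\boldsymbol\zeta\in\mathcal Z$ and $\omega$ to be independent. The vectors $\boldsymbol\Psi\boldsymbol e_1$ and $\boldsymbol\Psi\boldsymbol\zeta$ form a uniformly random orthonormal pair. By rotation invariance, we may therefore realize $(\boldsymbol X,\boldsymbol Y)$ as
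$$\boldsymbol Y=r_1\boldsymbol\Psi\boldsymbol e_1,\qquad\boldsymbol X=\boldsymbol\Psi(r_2\boldsymbol e_1+r_3\boldsymbol\zeta).$$

Apply the scheme to $\boldsymbol x=\rho\boldsymbol X$, where $\rho=1/(4\sqrt N)$. This signal is $s$-sparse in the basis $\boldsymbol\Psi$, and $\mathbb P\{\|\boldsymbol x\|>1\}\le1/16$. Since $N\ge2$, there is an absolute constant $c_1\in(0,1)$ such that $\mathbb P\{\rho r_3\le c_1t\}\le1/16$. Set $t=4\eta/c_1$, which is at most one if $\eta_0$ is small.

When $\rho r_3>c_1t$, the signals corresponding to different $\boldsymbol\zeta$ are more than $2\eta$ apart. Thus $(Q_{\mathcal T},\boldsymbol\Psi,\boldsymbol r,\omega)$ identifies $\boldsymbol\zeta$ with probability at least $1-\frac14-\frac18=\frac58$. By Fano's inequality,
$$\tfrac58\ln|\mathcal Z|-\ln2\le H(Q_{\mathcal T}\mid\boldsymbol\Psi,\boldsymbol r,\omega)\le H(Q_{\mathcal T}\mid\boldsymbol Y,\omega).$$
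The sensors do not use $\boldsymbol\Psi$, and $\rho$ can be absorbed into the thresholds. So Lemma 3 bounds the right side by $C\Phi(t)\le(4C/c_1)\Phi(\eta)$. Combining this with (6), which also absorbs the term $\ln2$, completes the proof. ∎

## Appendix B: Proof of Theorem 2

### A. Toolbox

All constants in this appendix are absolute. Let $\delta_{2s}$ denote the restricted isometry constant of order $2s$. We use two results from [15].

- [15, Theorem 9.2]: If $k\ge Cs\ln(eN/s)$, a $k\times N$ standard Gaussian matrix divided by $\sqrt k$ has $\delta_{2s}\le1/2$ with probability at least $1-2e^{-ck}$.
- [15, Theorem 6.12]: If $\delta_{2s}(\boldsymbol M)\le1/2$ and $\|\boldsymbol M\boldsymbol z-\boldsymbol b\|\le\gamma$, then any minimizer $\hat{\boldsymbol z}$ of the $\ell_1$ norm subject to $\|\boldsymbol M\hat{\boldsymbol z}-\boldsymbol b\|\le\gamma$ satisfies $\|\hat{\boldsymbol z}-\boldsymbol z\|\le C_1(e_s(\boldsymbol z)+\gamma)$. We take $C_1\ge2$.

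Let $\boldsymbol A$ be an $n\times N$ standard Gaussian matrix with $n=\lceil C\beta\rceil$, and let $\theta>0$ be a small constant. There are at most $(e/\theta)^{\theta n}$ sets of at least $(1-\theta)n$ rows. By a union bound, with probability at least $1-\epsilon/2$,
$$\delta_{2s}\big(|\mathcal G|^{-1/2}\boldsymbol A_{\mathcal G}\boldsymbol\Psi\big)\le1/2\quad\text{whenever }|\mathcal G|\ge(1-\theta)n.\tag{7}$$

### B. Proof of Theorem 2

The estimate will be projected onto the unit ball, so its error is at most two. We may thus assume that $\sigma\le1$ and $e_s(\boldsymbol z)\le1$. Put $B=2+\sqrt{12/\theta}$, $\xi=\eta/C_1$ and $\boldsymbol y=\boldsymbol A\boldsymbol x$.

*Sensing.* Assign each row of $\boldsymbol A$ to $\lfloor R/n\rfloor$ modules. Using the seed, each module independently draws $U$ uniformly from $[0,2B]$. It sets $I_0=[U-3B,U+B]$, which contains $[-B,B]$. Each sensor takes the shortest interval it has received, or $I_0$ if it has received none. Its thresholds divide this interval into $L$ equal parts, and it passes on the part indexed by its symbol.

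The shortest interval that the fusion center obtains from a module is a cell $[l,r]$ of the grid $U-3B+4BL^{-h}\mathbb Z$. When $h=0$, we take this cell to be $I_0$. Replace $l$ by $-\infty$ if it is the left end of $I_0$, and $r$ by $+\infty$ if it is the right end. Each remaining finite endpoint was a threshold in some comparison. Hence, for a module that uses row $i$,
$$l-\sigma\le y_i\le r+\sigma.\tag{8}$$

*Decoding.* Let $l_i$ be the largest $l$, and $r_i$ the smallest $r$, among the modules of row $i$. Put
$$\mathcal G=\{i:r_i-l_i\le2\sigma+2\xi\}.$$
By (8), the midpoint $(l_i+r_i)/2$ is within $2\sigma+\xi$ of $y_i$ for each $i\in\mathcal G$. Apply $\ell_1$ minimization to these midpoints, scaled by $|\mathcal G|^{-1/2}$, with $\gamma=2\sigma+\xi$. On the event (7), this gives (2) provided that $|\mathcal G|\ge(1-\theta)n$. It remains to verify this last condition.

*Large projections.* Split $\boldsymbol z$ into blocks of $s$ entries in order of decreasing magnitude. The first two blocks together have norm at most one, and the norms of the others sum to at most $e_s(\boldsymbol z)$. So (7) gives $\|\boldsymbol y\|\le\sqrt{3n/2}\,(1+e_s(\boldsymbol z))\le\sqrt{6n}$. Hence at most $\theta n/2$ rows have $|y_i|>B-2$.

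*Other projections.* Suppose that $|y_i|\le B-2$. A module of row $i$ has a *left hit* if $h\ge1$ and its grid has a point $g\in[y_i-\sigma-\xi,y_i-\sigma)$. Such a point is interior to $I_0$. The right end of the reported cell exceeds $g$, either by (8) or because it is the right end of $I_0$. Thus $l\ge g\ge y_i-\sigma-\xi$. Similarly, a *right hit*, which is a grid point in $(y_i+\sigma,y_i+\sigma+\xi]$, gives $r\le y_i+\sigma+\xi$. A row with both kinds of hit belongs to $\mathcal G$, whatever the noise.

Given $\boldsymbol A$ and $h\ge1$, the grid spacing is at most $2B$, so complete periods fill at least half of the range of $U$. Each kind of hit therefore has conditional probability at least $\frac12\min\{1,\xi L^h/(4B)\}$. Averaging over $h$ gives at least $c\Lambda(\eta)$. If $C_0$ is large, a row lacks one of the two kinds with probability at most
$$2\exp\big(-c\Lambda(\eta)\lfloor R/n\rfloor\big)\le\theta/4 .$$
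Given $\boldsymbol A$, these events are independent across rows. By the Chernoff bound, more than $\theta n/2$ of them occur with probability at most $e^{-\theta n/12}\le\epsilon/2$. This proves the first claim.

For the second claim, take $C_0\ge4BC_1$. A module with $L^h\ge C_0/\eta$ has grid spacing at most $\xi$, so it has both hits for every $y_i$ with $|y_i|\le B-2$. By the same Chernoff bound, all but $\theta n/2$ rows have such a module with probability at least $1-\epsilon/2$. Neither this event nor (7) depends on $\boldsymbol z$. ∎

## Appendix C: Proof of Theorem 3

Let $V=\sum_{k=1}^Kp^k\min\{1,\eta L^k\}$. In one branch, $\mathbb P\{h=k\}\ge(1-p)p^k$ for $1\le k\le K$. Hence $\Lambda(\eta)\ge(1-p)V$. Each branch has one path of each length $d\le K$ to the fusion center, so
$$\Phi(\eta)\le R\sum_{k=1}^K\min\{1,\eta L^k\}\sum_{d\ge k}p^d=\frac{RV}{1-p}.$$
Theorems 1 and 2 now give $R\asymp\beta/V$. The terms of $V$ with $k>K'$ sum to at most a constant times the term with $k=K'$. Thus $V\asymp\eta\sum_{k=1}^{K'}(pL)^k$, which gives the three cases. ∎

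## Appendix D: Proof of Proposition 1

### A. Proof of Statement (i) for $\lambda\le1$

Take $D$ layers of sensors, of sizes $n_1,\dots,n_D\ge\Delta$. Link each sensor of layer 1 to the fusion center. For $k\ge2$, link each sensor of layer $k$ to an independent, uniformly random $\Delta$-subset of layer $k-1$.

Let $Z$ count the sequences $(v_D,\dots,v_1)$, with $v_k$ in layer $k$, that form an open path to the fusion center. Each sequence does so with probability $\pi=p\prod_{k=2}^D(\lambda/n_{k-1})$.

For two sequences, let $\mathcal J$ be the set of $k\ge2$ at which they share the link $v_k\to v_{k-1}$. Links leaving different sensors are independent. Two distinct links leaving the same sensor are both present and open with probability
$$\frac{p^2\Delta(\Delta-1)}{n_{k-1}(n_{k-1}-1)}\le\Big(\frac{\lambda}{n_{k-1}}\Big)^2.$$
So both sequences are open paths with probability at most $\pi^2p^{-1}\prod_{k\in\mathcal J}(n_{k-1}/\lambda)$.

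We average this bound over a uniformly random pair of sequences. Split $\mathcal J$ into maximal runs $\{a+1,\dots,b\}$. A run requires the sequences to agree in layers $a,\dots,b$, which has probability $\prod_{k=a}^bn_k^{-1}$. Different runs involve disjoint layers. Each run therefore contributes a factor $\lambda^{a-b}/n_b$, and
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\frac1p\prod_{a<b}\Big(1+\frac{\lambda^{a-b}}{n_b}\Big)\le\frac1p\exp\Big(\sum_{b=2}^D\frac1{n_b}\sum_{j=1}^{b-1}\lambda^{-j}\Big).$$

If $\lambda<1$, take $n_b=\Delta\lceil\lambda^{-(D+b)/2}\rceil$. The exponent is at most $(1-\lambda)^{-1}\sum_b\lambda^{(D-b)/2}\le C$, and $\sum_bn_b\le C\lambda^{-D}$. If $\lambda=1$, take $n_b=\Delta D^2$. The exponent is at most one, and $\sum_bn_b=\Delta D^3$.

In both cases, $\mathbb P\{Z>0\}\ge(\mathbb EZ)^2/\mathbb EZ^2\ge c$. Some fixed wiring does at least as well as the average. ∎

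### B. Proof of Statement (i) for $\lambda>1$

*Hubs.* We first connect a sensor, called a *hub*, to any $k$ target nodes. The connection uses at most $Ck^C$ sensors, and the hub has open paths to all its targets with probability at least a constant $\gamma>0$ that does not depend on $k$.

Attach to the hub an outgoing complete $\Delta$-ary tree of depth $d$, where $d$ is the least integer with $\lambda^d\ge2k\ln(2k)/p$. This tree has at most $Ck^C$ nodes. Link each leaf to an independent, uniformly random target.

The number $Z_d$ of leaves reached from the hub is a generation of a supercritical Galton–Watson process. Hence $\mathbb EZ_d=\lambda^d$ and $\mathbb EZ_d^2\le C\lambda^{2d}$. By the Paley–Zygmund inequality, $Z_d\ge\lambda^d/2$ with probability at least a constant $2\gamma$. Given this event, each target is missed with probability at most $e^{-p\lambda^d/(2k)}\le1/(2k)$. So all targets are reached with probability at least $\gamma$. Fix a wiring that achieves this.

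*Stations.* Choose $J$ with $2D\le2^J<4D$. For $1\le i\le2^J$, let $\nu(i)$ be the exponent of 2 in $i$, and set $\nu(0)=J$. Station $i\in\{0,\dots,2^J\}$ consists of $b_0(1+\nu(i))$ hubs, where $b_0$ is a constant integer with $(1-\gamma)^{b_0}\le1/16$.

For each dyadic interval $[a,b]\subseteq[0,2^J]$ of length at least one, make all hubs of station $b$ targets of each hub of station $a$. The hubs of station $2^J$ have the fusion center as their only target. The resulting module is acyclic and has fan-out $\Delta$.

Station $i$ is an endpoint of at most $2(1+\nu(i))$ dyadic intervals, and at most $2^{J-j}+1$ stations have $\nu(i)=j$. So, for a constant $C'$, the number of sensors is at most
$$C\sum_{[a,b]}\big(1+\nu(a)+\nu(b)\big)^{C'}\le C\sum_i(1+\nu(i))^{C'+1}\le C2^J\le CD.$$

*A long path.* A station *works* if one of its hubs reaches all its targets. Station $i$ fails with probability at most $2^{-\nu(i)}/16$. Call $i$ *good* if the following stations all work: $0$, $2^J$, and the midpoint of every dyadic interval that contains $i$ in its interior. These midpoints have distinct values of $\nu$. Hence $i$ is not good with probability at most
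$$\tfrac1{16}\Big(2\cdot2^{-J}+\sum_{j=0}^{J-1}2^{-j}\Big)=\tfrac18 .$$
By Markov's inequality, with probability at least $3/4$, at least half of the stations are good.

On this event, the good stations are the endpoints of the partition of $[0,2^J]$ obtained by repeatedly halving every interval whose midpoint is a working station. They all work, and consecutive ones bound a dyadic interval. Choosing a successful hub in each gives an open path through all good stations to the fusion center. Thus $h\ge2^{J-1}\ge D$. ∎

### C. Proof of Statement (ii)

Define
$$\psi(y)=-\Delta\ln(1-p+pe^{-y}),\qquad y\in[0,\infty].$$
This function is increasing and bounded, with $\psi(0)=0$, $\psi'(0)=\lambda=1$ and $\psi''<0$. Set $y_0=\infty$ and $y_{k+1}=\psi(y_k)$. On $[0,y_1]$, we have $\psi(y)\le y-cy^2$. So $1/y_{k+1}\ge1/y_k+c$ for $k\ge1$, and $y_k\le C/k$.

Let $e^{-F_k(v)}$ be the probability that no open path of $k$ links starts at $v$. Let $e^{-B_k(v)}$ be the probability that none ends at $v$. In particular, $F_0=B_0=\infty$. Decreasing events of independent links are positively correlated, by Harris's inequality [16]. Applying this to the possible first and last links of a path gives
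$$F_{k+1}(v)\le\frac1\Delta\sum_{v\to u}\psi(F_k(u)),\qquad B_{k+1}(v)\le\frac1\Delta\sum_{u\to v}\psi(B_k(u)),$$
where the sums now run over all links.

The first inequality gives $F_k(v)\le y_k$ for every $v$. Let $\bar B_k$ be the average of $B_k(v)$ over the sensors. When we average the second inequality, each $u$ occurs at most $\Delta$ times. Concavity then gives $\bar B_{k+1}\le\psi(\bar B_k)$, so $\bar B_k\le y_k$.

By acyclicity, paths that start at $v$ and paths that end at $v$ use disjoint sets of links. So the expected number of sensors at which one open path of $k$ links ends and another starts is at most
$$\sum_vF_k(v)B_k(v)\le my_k^2\le Cm/k^2.$$
An open path of $3k$ links contains more than $k$ such sensors. Markov's inequality completes the proof. ∎

## Appendix E: Proof of Theorem 4

*Upper bounds.* In case 1, use the star and Theorem 2, with $\Lambda(\eta)\ge p\eta$. In the other cases, set $D=\lceil\log_L(C_0/\eta)\rceil$. Apply the second part of Theorem 2 to $\lceil C\beta\rceil$ copies of the module in Proposition 1(i).

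*Lower bound for $\lambda<1$.* Let $\alpha=\min\{1,\ln(1/\lambda)/\ln L\}$, so that $pL^\alpha\le1/\Delta$. Since $\min\{1,y\}\le y^\alpha$,
$$\Phi(\eta)\le\frac{\eta^\alpha}{L^\alpha-1}\sum_P(pL^\alpha)^{|P|}\le\frac{\eta^\alpha}{L^\alpha-1}\sum_P\Delta^{-|P|}.$$
Start a walk at a given sensor, and let it choose outgoing links uniformly at random. It follows any given path $P$ from that sensor to the fusion center with probability at least $\Delta^{-|P|}$, and these events are disjoint. Summing over the sensors gives
$$\sum_P\Delta^{-|P|}\le m.\tag{9}$$
Theorem 1 now yields $m\ge c\beta\eta^{-\alpha}$.

*Lower bound for $\lambda=1$.* Let $M$ be the number of open paths to the fusion center, and let $h$ be their largest length. By (9), $\mathbb EM\le m$. Take $\boldsymbol x=\theta\boldsymbol e_1$, with $\theta$ uniform on $[-1,1]$. By Lemma 1, for fixed $\omega$ the received data take at most $1+ML^h$ values. Each value gives an accurate estimate on a set of $\theta$ of length at most $2\eta$. Hence, by Proposition 1(ii), for every $k\ge1$,
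$$\tfrac34\le Cm/k^3+\eta\,(1+mL^{3k}).$$
Take $k=\lfloor\frac16\log_L(1/\eta)\rfloor$, which is positive if $\eta_0$ is small. Then $\eta L^{3k}\le\sqrt\eta\le C/k^3$. It follows that $m\ge ck^3\ge c\ln^3(1/\eta)$.

*Lower bound for $\lambda>1$.* This is the usual counting bound (see [6]). Take $\boldsymbol x$ uniform in the unit ball of $s$ fixed coordinates. For fixed $\omega$, there are at most $L^m$ estimates, and each is accurate on at most a fraction $\eta^s$ of the ball. So $L^m\eta^s\ge3/4$, which gives $m\ge cs\ln(1/\eta)$. ∎
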